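# Monitoring Without Lattice Structure: Exact Static Budgets Under Convex Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker (DM) may inspect an evolving system $n$ times and stop it after any inspection, with the aim of maximizing the worst-case reward. Iancu, Trichakis and Yoon showed that the inspection times can be fixed in advance at no loss when rewards are monotone and the uncertainty sets are monotone, dynamically consistent lattices. We keep dynamic consistency and determine how many fixed times are needed once the order structure is relaxed. Suppose that the order conditions hold only conditionally on $r$ state coordinates, in which the uncertainty is compact and convex and the resulting reward is quasiconvex. Then $1+(r+1)+\dots+(r+1)^{n-1}$ fixed times match $n$ adaptive ones. The earlier theorem is the case $r=0$. For Markov models in dimension $d$ with compact convex uncertainty and quasiconvex rewards, $\binom{n+d-1}{d}+1$ times suffice. The extra time is unnecessary under monotonicity, and $d$ drops to $d-1$ when inspections do not alter the possible paths. For $n\ge2$, each bound is the best possible for its class. In particular, planar models with all these properties have equal static and dynamic values, even when their uncertainty sets are not lattices.

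*Key words:* robust optimization, monitoring, optimal stopping, adaptivity, Helly's theorem

## 1. Introduction

Suppose that a system evolves out of sight of a decision maker (DM), who can inspect it only $n$ times. After each inspection the DM either stops, collecting a reward that depends on the time and the state, or waits for the next one. Under *dynamic* monitoring, each inspection time is chosen in light of earlier observations. Under *static* monitoring, all of them are booked at the outset. Let $J_n$ and $V_n$ be the best worst-case rewards in the two regimes.

Iancu et al. (2021, Theorem 1) proved that $J_n=V_n$ when the reward is monotone and the uncertainty sets are monotone, dynamically consistent lattices. The lattice condition allows every coordinate of the state to take its worst value at once. Ellipsoidal and budgeted uncertainty sets are designed to rule out precisely this event. For instance, a lender holding two kinds of collateral may believe that either can fall sharply, but not both. An early appraisal then reveals which asset is in trouble, and this can affect the best date for the next one.

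We ask how many static inspections are needed to match $n$ dynamic ones in such models. Our contributions are as follows. All of them assume dynamic consistency.

- **A general theorem.** We exempt $r$ coordinates from the order conditions, and require convexity in those coordinates instead. The DM can then book $1+(r+1)+\dots+(r+1)^{n-1}$ times, *use at most $n$ of them*, and obtain the value $J_n$ (Theorem 1). The number of remaining coordinates is irrelevant. Taking $r=0$ recovers the theorem of Iancu et al.

- **Polynomial budgets for Markov models.** Call a model *convex* if its uncertainty sets are compact and convex and its reward is quasiconvex in the state. For convex Markov models of fixed dimension, the static budget is polynomial in $n$ (Theorem 2). It is smaller for monotone models, and for *passive* models, where inspections do not alter the set of possible paths.

- **Matching lower bounds.** For every $n\ge2$, none of these budgets can be lowered by even one inspection (Theorem 3). Table 1 gives the values for convex models.

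- **New cases of $J_n=V_n$.** Equality holds for convex, monotone, passive Markov models in the plane, and can fail in dimension three (Corollary 2). It also holds for scalar convex Markov models with lattice uncertainty, without any monotonicity of the reward (Proposition 1).

| Convex models in dimension $d$ | Least $N$ that guarantees $V_N\ge J_n$ |
|---|---|
| No further structure | $\big((d+1)^n-1\big)/d$ |
| Markov | $\binom{n+d-1}{d}+1$ |
| Markov and monotone | $\binom{n+d-1}{d}$ |
| Markov and passive | $\binom{n+d-2}{d-1}+1$ |
| Markov, passive and monotone | $\binom{n+d-2}{d-1}$ |

**Table 1.** Exact static budgets for dynamically consistent models, $n\ge 2$.

These results concern optimal values. We make no claim about the complexity of finding the best times.

### 1.1. Literature Review

The closest work is Iancu et al. (2021), whose model we use. We cite its results by the numbering of the working-paper version. We know of no later result that compares the two monitoring regimes in this model without lattice structure. Nohadani and Roy (2017) optimize observation times chosen in advance, and Ben-Tal et al. (2004) prove optimality of static decisions under constraint-wise uncertainty. Vayanos et al. (2020) develop formulations and approximations for robust problems in which decisions determine what is observed. Chen et al. (2026) study the complexity of such problems.

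Booking several times and using a few is a multistage form of finite adaptability (Bertsimas and Caramanis 2010). In two-stage problems with objective uncertainty of dimension $d$, a menu of $d+1$ recourse decisions suffices. Hanasusanto et al. (2015) prove this for linear objectives. Kurtz (2024) extends it to costs that are concave in the uncertainty, using the Helly-type bound of Calafiore and Campi (2005). The case $n=2$, $r=d$ of our Theorem 1 is essentially that argument, and our lower bounds nest copies of a simplex example like the one in Kurtz (2024, Example 4). Repeating the two-stage argument gives an exponential budget. The polynomial budgets come from applying Helly's theorem in chronological order, across different branches of the decision tree. For multistage robust convex programs, Maggioni et al. (2016) give guarantees of a different, probabilistic kind.

We also use three standard devices: backward recursions on sets (Bertsekas and Rhodes 1971), multiset orders for proving termination (Dershowitz and Manna 1979), and the Helly property of median convexity (van de Vel 1993).

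### 1.2. Notation and Terminology

Superscripts denote coordinates, $e_i$ is the $i$-th unit vector, and $\mathbf 1$ is the all-ones vector. Vectors and paths are ordered componentwise, and "increasing" is meant weakly. A *lattice* is a set closed under componentwise minima and maxima. We call a function *quasiconvex* if its sublevel sets are convex *and closed*.

We use Helly's theorem in the following form (Danzer et al. 1963). If a family of compact convex subsets of $\mathbb R^m$, $m\ge0$, has empty intersection, then so does some subfamily with at most $m+1$ members. For finite families, compactness is not needed.

## 2. Model

### 2.1. State Evolution and Uncertainty Sets

The state lies in $\mathbb R^d$, evolves over $[0,T]$, and starts at a known value $x_0$. A *time set* is a finite set $S\subset[0,T]$ containing $0$. Times in $(0,T)$ are *interior*. For each time set $S$, a nonempty set $\mathcal U(S)$ contains the paths $x:S\to\mathbb R^d$, with $x(0)=x_0$, that may be seen when the system is inspected at the times in $S$. We call these paths *histories*. For $t>\max S$, let $E(x,t)$ be the set of histories in $\mathcal U(S\cup\{t\})$ that extend $x$.

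In Iancu et al. (2021), $\mathcal U(S)$ consists of the restrictions to $S$ of the paths on $S\cup\{T\}$ that satisfy pairwise constraints

$$f\big(s,t,x(s),x(t)\big)\le0\qquad\text{for all }s<t\text{ in }S\cup\{T\}. \tag{1}$$

Our upper bounds do not need this form.

### 2.2. Decision Problem

The DM observes the state at $0$, at $T$, and at no more than $n\ge1$ interior times. Stopping is allowed at any observation and is compulsory at $T$. Stopping at time $t$ in state $\xi$ pays $g(t,\xi)\in\mathbb R$. For a history $x$ with last time $t$, write $g[x]=g(t,x(t))$.

Besides static and dynamic monitoring, we consider an intermediate regime. The DM books a *calendar* $C\subseteq(0,T)$ at time $0$, and then chooses at most $n$ of its times adaptively.

### 2.3. Assumptions

The first assumption is in force throughout.

**Assumption 1 (Dynamic consistency).**

*(i) If $S\subseteq S'$ and $x\in\mathcal U(S')$, then $x|_S\in\mathcal U(S)$.*

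*(ii) $E(x,t)\ne\emptyset$ for every history $x$ and every later time $t\le T$.*

Under (1), part (i) is automatic, and part (ii) follows from the dynamic consistency condition of Iancu et al.

For the second assumption, fix $r\in\{0,\dots,d\}$ and split the state as $(y,z)\in\mathbb R^r\times\mathbb R^{d-r}$. Let $\mathcal Y(S)$ be the set of $y$-parts of the paths in $\mathcal U(S)$.

**Assumption 2 ($r$ free coordinates).**

*(i) The reward is increasing in $z$. For each $y\in\mathcal Y(S)$, the paths in $\mathcal U(S)$ with $y$-part $y$ have a least element $\underline x(y)$. If $y'$ extends $y$ to a later time, then $\underline x(y')$ extends $\underline x(y)$.*

*(ii) Each $\mathcal Y(S)$ is compact and convex, and $\hat g(y):=g[\underline x(y)]$ is quasiconvex on it.*

For $r=0$, part (ii) is vacuous. Part (i) then asks only that $g$ be increasing and that each $\mathcal U(S)$ have a least element. Indeed, Assumption 1 implies that deleting the last entry of a least path gives a least path. Hence the hypotheses of Iancu et al., who take the least elements of their lattices to exist, imply Assumption 2 with $r=0$.

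We also use the following properties.

- A model is **convex** if each $\mathcal U(S)$ is compact and convex and each $g(t,\cdot)$ is quasiconvex. Every convex model satisfies Assumption 2 with $r=d$.
- It is **Markov** if, after any history $x$ with last time $s$, the possible states at the next inspection time $t$ form a set $F(s,t,x(s))$. We write $X_0=\{x_0\}$ and $X_t=F(0,t,x_0)$. By Assumption 1(i), every state that can be seen at time $t$ lies in $X_t$.
- A Markov model is **monotone** if $g(t,\cdot)$ is increasing and, for $\xi\le\xi'$ in $X_s$, each $\eta'\in F(s,t,\xi')$ satisfies $\eta'\ge\eta$ for some $\eta\in F(s,t,\xi)$.
- A model is **passive** if, whenever $S\subseteq S'$, every path in $\mathcal U(S)$ is the restriction of a path in $\mathcal U(S')$.

### 2.4. Examples of Uncertainty Sets

**Example 1 (Assets with common factors).** Let $y$ consist of $r$ risk factors and $z$ of any number of asset values. For observed times $s<t$, require

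$$\|y(t)-y(s)\|\le\Gamma\sqrt{t-s},\qquad z(t)\ge z(s)+B\big(y(t)-y(s)\big)+\ell(s,t).$$

Here $\Gamma\ge0$, and the norm, the matrix $B$ and the vectors $\ell(s,t)$ are arbitrary. A history can be extended by keeping $y$ fixed and taking $z$ large, so Assumption 1 holds. Given $y$, the least $z$ is computed forward in time, and each of its entries is a maximum of finitely many affine functions of $y$. Assumption 2 therefore holds for any quasiconvex reward that is increasing in $z$. These sets need not be lattices, even for $r=1$.

**Example 2 (Ellipsoidal or budgeted increments).** Let $K\subset\mathbb R^d$ be compact and convex with $0\in K$. Let $\rho\ge0$ be convex with $\rho(0)=0$. For observed times $s<t$, require

$$x(t)-x(s)\in\rho(t-s)K.$$

Since $\rho(a)K+\rho(b)K\subseteq\rho(a+b)K$, the constraints between consecutive times imply the others, and the model is Markov. With an increasing quasiconvex reward, it is convex and monotone. One such reward is $a(t)^\top\xi+b(t)$, where $a(t)\ge0$ is a vector of advance rates. If $\rho$ is linear, linear interpolation shows that the model is also passive.

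## 3. Analysis

### 3.1. Dynamic Programming Formulations

Fix a calendar $C$ and a history $x$ with last time $s<T$. With $k$ interior inspections left, the value-to-go is

$$J^C_k(x)=\max\Big\{g[x],\ \ \inf_{x'\in E(x,T)}g[x'],\ \ \sup_{t\in C,\,t>s}\ \inf_{x'\in E(x,t)}J^C_{k-1}(x')\Big\}, \tag{2}$$

where the last term is absent for $k=0$. We omit the superscript when $C=(0,T)$. The dynamic value and the value with $N$ booked times are

$$J_n=J_n(x_0),\qquad W_{n,N}=\sup_{|C|\le N}J_n^C(x_0).$$

Under static monitoring, the DM visits the times of a finite calendar in order. Unrolling the corresponding recursion with the identity $\max\{a,\inf_i b_i\}=\inf_i\max\{a,b_i\}$ gives

$$V(C)=\inf_{x\in\mathcal U(C\cup\{0,T\})}\ \max_{t\in C\cup\{0,T\}}g(t,x(t)),\qquad V_N=\sup_{|C|\le N}V(C).$$

By Assumption 1(i), nature can answer any adaptive use of $C$ from a single path in $\mathcal U(C\cup\{0,T\})$. Thus $J_n^C(x_0)\le V(C)$. Equality holds if $|C|\le n$, since the DM can then visit all of $C$. Consequently,

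$$W_{n,n}=V_n,\qquad W_{n,N}\le\min\{J_n,V_N\}. \tag{3}$$

### 3.2. Models With $r$ Free Coordinates

Define $N_r(0)=0$ and $N_r(k+1)=(r+1)N_r(k)+1$, so that $N_r(n)=\sum_{i=0}^{n-1}(r+1)^i$.

**Theorem 1.** *Under Assumptions 1 and 2, with $N=N_r(n)$,*

$$J_n=W_{n,N}\le V_N.$$

*In particular, $J_n=V_n$ when $r=0$.*

*Proof.* A *node* is a time set $S\subset[0,T)$ with at most $n$ interior times, and its *depth* is the number of those times. Its *children* are the nodes obtained by adding one later time. A *tree* is a finite set of nodes that contains $\{0\}$ and is closed under taking parents. Its *size* is the number of its nodes other than $\{0\}$. A *labeling* assigns a path $y_S\in\mathcal Y(S)$ to each node of the tree, so that the label of each child extends that of its parent.

For $y\in\mathcal Y(S)$ and a tree $\mathcal T$, put

$$\varphi(y)=\max\Big\{\hat g(y),\ \min\big\{\hat g(y'):y'\in\mathcal Y(S\cup\{T\}),\ y'|_S=y\big\}\Big\},$$

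$$\Phi(\mathcal T)=\inf_{\text{labelings}}\ \max_{S\in\mathcal T}\varphi(y_S).$$

The inner minimum exists by Assumptions 1(ii) and 2(ii).

Let $C$ be the set of interior times occurring in $\mathcal T$. Each of them is the last time of some node, so $|C|$ is at most the size of $\mathcal T$. We claim that

$$\Phi(\mathcal T)\le J_n^C(x_0). \tag{4}$$

Take $w>J_n^C(x_0)$. Working down from the root and using (2), choose nested histories $x_S\in\mathcal U(S)$ with $J^C_{n-k}(x_S)<w$ at each node $S\in\mathcal T$ of depth $k$. Then $x_S$ and one of its extensions to $T$ both have reward below $w$. Passing to least paths does not increase these rewards. Hence the $y$-parts of the $x_S$ form a labeling with $\varphi(y_S)<w$ at every node, which proves (4).

By Lemma 1 below, for every $v<J_n$ there is a tree of size at most $N$ with $\Phi(\mathcal T)\ge v$. Thus $W_{n,N}\ge J_n$. The theorem follows from (3) and $N_0(n)=n$. ∎

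**Lemma 1.** *Under Assumptions 1 and 2, for every real $v<J_n$ there is a tree $\mathcal T$ of size at most $N_r(n)$ with $\Phi(\mathcal T)\ge v$.*

*Proof.* Let $\pi$ delete the last entry of a path. For each node $S$, define

$$D_S=\{y\in\mathcal Y(S):\varphi(y)\le v\},\qquad L_S=D_S\cap\bigcap_{S'\text{ child of }S}\pi(L_{S'}).$$

The second definition proceeds backward in depth, with $L_S=D_S$ at depth $n$. All these sets arise from sublevel sets of $\hat g$ by projections and intersections. They are therefore compact and convex.

If $S$ has depth $k$ and $y\in L_S$, then $J_{n-k}(\underline x(y))\le v$. Indeed, $y\in D_S$ bounds the first two terms of (2). For each child $S'$, some $y'\in L_{S'}$ extends $y$, and $\underline x(y')$ extends $\underline x(y)$. Backward induction then bounds the third term. Since $v<J_n$, it follows that $L_{\{0\}}=\emptyset$.

For $k=0,\dots,n$, we construct a tree $\mathcal T_k$ of depth at most $k$ and size at most $N_r(k)$ with the following property:

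$(\ast_k)$ No labeling of $\mathcal T_k$ has $y_S\in D_S$ at all nodes and $y_S\in L_S$ at all nodes of depth $k$.

The root alone serves for $k=0$. Suppose $\mathcal T_k$ has been constructed, and let $m$ be its size. A labeling is determined by the last entries of its labels, so it is a point of $\mathbb R^{rm}$. The labelings with $y_S\in D_S$ at every node form a compact convex set $H$. If $H=\emptyset$, take $\mathcal T_{k+1}=\mathcal T_k$.

Otherwise, for each node $S\in\mathcal T_k$ of depth $k$ and each child $S'$ of $S$, let $H_{S'}$ consist of the labelings in $H$ with $y_S\in\pi(L_{S'})$. By $(\ast_k)$, this family of compact convex sets is nonempty and has empty intersection. Helly's theorem selects at most $rm+1$ members with empty intersection. Adding the corresponding children to $\mathcal T_k$ gives a tree that satisfies $(\ast_{k+1})$. Its size is at most $(r+1)m+1\le N_r(k+1)$.

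Finally, $(\ast_n)$ says that every labeling of $\mathcal T_n$ has $\varphi(y_S)>v$ at some node. ∎

For $r=0$, the proof uses only time sets with at most $n$ interior times, as in Iancu et al. Their reformulation of the problem and their statement about the first inspection also extend.

**Corollary 1.** *Under Assumptions 1 and 2, $J_n=\sup_{\mathcal T}\Phi(\mathcal T)$, where $\mathcal T$ ranges over trees of size at most $N=N_r(n)$. If a calendar attains $W_{n,N}$, then any first inspection time that attains its value is optimal for the dynamic problem.*

*Proof.* The formula follows from (4) and Lemma 1. For the second claim, lifting the restriction to the calendar cannot lower the continuation value of a first inspection time. For the time in question, that value is already $J_n$. ∎

### 3.3. Convex Markov Models

The tree in Theorem 1 treats its branches separately. In a Markov model, all branches that are pending at a given time impose conditions on the same $d$-dimensional state. This lets us discard all but a few of them.

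**Theorem 2.** *Consider a convex Markov model satisfying Assumption 1. Let $h=d-1$ if the model is passive and $h=d$ otherwise, and put $M=\binom{n+h-1}{h}$. Then*

$$V_{M+1}\ge J_n.$$

*If the model is monotone, then $V_M\ge J_n$.*

*Proof.* Fix a real $v<J_n$. We construct a calendar $C$ of the stated size with $V(C)\ge v$.

*Step 1: Tickets.* A *ticket* is either a pair $(t,k)$ with $0<t<T$ and $1\le k\le n$, or the pair $(T,0)$. We call $t$ its *time* and $k$ its *rank*. It represents the option of inspecting next at $t$ with $k$ interior inspections in hand. For $t<T$, the *children* of $(t,k)$ are $(T,0)$ and, if $k\ge2$, all $(u,k-1)$ with $t<u<T$.

Let $B_t=\{\xi\in X_t:g(t,\xi)\le v\}$. For a ticket $a$ with time $t$, define by induction on rank

$$P_t(a)=B_t\cap\bigcap_{b\text{ child of }a}P_t(b),\qquad P_s(a)=\{\xi\in X_s:F(s,t,\xi)\cap P_t(a)\ne\emptyset\}\quad(s<t).$$

The graph of $F(s,t,\cdot)$ is a projection of $\mathcal U(\{0,s,t\})$, so all these sets are compact and convex. By induction in (2), a history $x$ ending at time $t<T$ in a state of $P_t(t,k)$ has $J_{k-1}(x)\le v$. Since $v<J_n$ and $X_0$ is a single point,

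$$B_0\cap P_0(a_0)=\emptyset\quad\text{for some ticket }a_0. \tag{5}$$

For $s<u<t$ and $\eta\in F(s,u,\xi)$, the Markov property and Assumption 1(i) give $F(u,t,\eta)\subseteq F(s,t,\xi)$. Hence, for a ticket $a$ with time at least $u$,

$$F(s,u,\xi)\cap P_u(a)\ne\emptyset\quad\Longrightarrow\quad\xi\in P_s(a). \tag{6}$$

*Step 2: Certificates.* For a finite set $C\subset(0,s]$, let

$$R(s,C)=\big\{x(s):x\in\mathcal U(C\cup\{0,s\}),\ g(t,x(t))\le v\text{ for all }t\in C\cup\{0\}\big\}.$$

This set is compact and convex. Let $A$ be a finite set of tickets with times after $s$, where $s<T$. We call $(s,C,A)$ a *certificate* if

$$R(s,C)\cap\bigcap_{a\in A}P_s(a)=\emptyset \tag{7}$$

and, unless the model is passive, $s\in C\cup\{0\}$. By (5), $(0,\emptyset,\{a_0\})$ is a certificate.

For any certificate and any $u>s$,

$$\text{each }\eta\in R(u,C)\text{ lies in }F(s,u,\xi)\text{ for some }\xi\in R(s,C). \tag{8}$$

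If $s\in C\cup\{0\}$, read $\xi$ off a path that witnesses $\eta\in R(u,C)$. Otherwise, first use passivity to insert the time $s$ into that path.

If a certificate has $A\subseteq\{(T,0)\}$, then $V(C)\ge v$. Otherwise there would be a point $\eta\in R(T,C)\cap B_T$, and the point $\xi$ given by (8) would contradict (7).

*Step 3: Advancing a certificate.* Suppose the earliest time $u$ of a ticket in $A$ is less than $T$. Form $A^+$ from $A$ by replacing every ticket of time $u$ with all its children. We claim that the family

$$Q:=R(u,C),\qquad B_u,\qquad P_u(b)\quad(b\in A^+) \tag{9}$$

has empty intersection. A common point $\eta$ would lie in $P_u(a)$ for every $a\in A$. By (6), the point $\xi$ given by (8) would then contradict (7).

By Helly's theorem, we can select at most $d+1$ members of (9) with empty intersection. Let $A'$ be the set of tickets whose sets were selected. Obtain $C'$ from $C$ in two stages:

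1. If $Q$ was not selected, delete every time in $C$. We call this a *restart*.
2. Add $u$, except when the model is passive and $B_u$ was not selected.

If $Q$ was selected, then $R(u,C')\subseteq Q$. If $B_u$ was selected, then $R(u,C')\subseteq B_u$. Hence $(u,C',A')$ is a certificate.

*Step 4: Counting.* Let $c_k$ be the number of tickets of rank $k$ in the current certificate. Each advance strictly decreases $(c_n,\dots,c_1)$ in lexicographic order. Indeed, let $k\ge1$ be the largest rank of a replaced ticket. All new tickets have rank below $k$, so $c_k$ falls and no $c_j$ with $j>k$ rises. The procedure therefore terminates, with a calendar $C$ satisfying $V(C)\ge v$. Also, $c_n=0$ from the first advance onward.

Call an advance *charged* if it selects $Q$ and adds $u$. A charged advance leaves at most $h$ tickets. In general, $Q$ takes one of the $d+1$ places, and in the passive case $B_u$ takes another. Different charged advances thus leave different vectors in

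$$\{(c_{n-1},\dots,c_1)\in\mathbb Z_{\ge0}^{n-1}:c_1+\dots+c_{n-1}\le h\}.$$

This set has $M$ elements. Every time in the final calendar was added by a charged advance or by the last restart. Hence $|C|\le M+1$.

*Step 5: Monotone models.* We show that restarts can be avoided, so that $|C|\le M$. By monotonicity and induction on rank, each member $D$ of (9) other than $Q$ is downward closed within $X_u$. Since $Q\subseteq X_u$, the convex set $D^\downarrow=D-\mathbb R^d_+$ satisfies $Q\cap D^\downarrow=Q\cap D$.

If one of the sets $D$ is empty, select it together with $Q$. Otherwise, use compactness to take finitely many of them whose intersection with $Q$ is empty. Apply Helly's theorem to $Q$ and the corresponding sets $D^\downarrow$. Finitely many nonempty downward closed subsets of $\mathbb R^d$ always have a common point, so the resulting selection contains $Q$. Replacing each selected $D^\downarrow$ by $D$ gives a valid selection in Step 3. ∎

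### 3.4. Optimality of the Bounds

**Theorem 3.** *Let $n\ge2$.*

*(i) For every $r\ge0$, there is a model with $d=r+1$ that satisfies Assumptions 1 and 2 and has $V_{N_r(n)-1}=0<J_n$. It has linear pairwise constraints and increasing linear rewards. For $r\ge1$, there is also a convex model with $d=r$ that satisfies Assumption 1 and has $V_{N_r(n)-1}=0<J_n$. Its constraints may link more than two times.*

*(ii) Fix $d\ge1$ and one of the four Markov classes in Table 1, and let $N$ be its listed budget. Some model in that class satisfies Assumption 1 and has $V_{N-1}=0<J_n$. It has polyhedral pairwise constraints and affine rewards.*

In each construction, nature divides a unit of mass among the branches of a tree. A dynamic DM follows the largest share. Against a calendar that is too short, nature sends all the mass to a time that is missing.

*Proof of (i).* Let $d=r+1$ and $N=N_r(n)$. Number the nodes of the complete $d$-ary tree with $n$ levels as $1,\dots,N$, with parents before children. Treat these numbers as times, and put $T=N+1$. Regard the root as the first child of time $0$.

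States lie in $[0,1]^d$, and $x_0=e_1$. Whenever $t$ is the $i$-th child of $s$ and both are observed, require

$$\mathbf 1^\top x(t)\ge x^i(s).$$

The reward is $\mathbf 1^\top\xi$ at leaves and $0$ at all other times.

The next state can always be $\mathbf 1$, so Assumption 1 holds. At positive times, the first $r$ coordinates range freely over a cube. Given them, the least last coordinate is computed forward in time. It is $\max\{0,x^i(s)-\mathbf 1^\top y(t)\}$ if $t$ is the $i$-th child of an observed time $s$, and $0$ otherwise. It is a continuous convex function of $y$, so Assumption 2 holds.

The dynamic DM inspects the root, and then repeatedly moves to the child indexed by a largest coordinate of the current state. The coordinate sum is at least $1$ at the root, and at least a fraction $1/d$ of it is kept at each move. Thus $J_n\ge d^{1-n}$.

A calendar with fewer than $N$ times misses some node $q$. At each proper ancestor of $q$, let the state be $e_i$, where the $i$-th child leads toward $q$. At all other positive times, let it be $0$. This path is feasible on the calendar and pays $0$ throughout. Since stopping at time $0$ pays $0$, we get $V_{N-1}=0$.

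For $r\ge1$, keep only the histories whose last coordinate is $0$ at every observed leaf, and project them onto $y$. Pay $\mathbf 1^\top y$ at leaves. This is a convex model of dimension $r$. It satisfies Assumption 1, because one can always extend by $(y,z)=(\mathbf 1,0)$. The DM can run the policy above on $\underline x(y)$, whose last coordinate vanishes at leaves. Nature's path above remains feasible. Both conclusions follow.

*Proof of (ii).* We use a smaller tree whose branches share the $d$ coordinates. Its nodes are the weakly decreasing strings of length at most $n-1$ over $\{1,\dots,d\}$, and a child appends one letter. There are $L=\binom{n+d-1}{d}$ nodes, of which $\binom{n+d-2}{d-1}$ are leaves. Number the nodes $1,\dots,L$ lexicographically, with each string before its extensions, and put $T=L+1$.

Let $j(t)$ be the last letter of node $t$. Put $j(1)=d$ for the empty string, and $j(t)=0$ if $t$ is not a node. A nonleaf node $p$ has children $p_1,\dots,p_{j(p)}$, with $j(p_i)=i$. The numbering has two properties:

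$$j(t)<i\ \text{ for }p<t<p_i;\qquad j(q+1)>j(q)\ \text{ for every leaf }q<L. \tag{10}$$

The first holds because the nodes between $p$ and $p_i$ lie in the subtrees of $p_1,\dots,p_{i-1}$. The second holds because $q+1$ is the next sibling of $q$ or of an ancestor of $q$.

*Case 1: Monotone models.* States lie in $[0,2]^d$, and $x_0=e_d$. Put $m(s,t)=\max_{s<u<t}j(u)$. For observed times $s<t$, require

$$\begin{aligned}x^i(t)&\ge x^i(s)&&\text{for all }i>\max\{m(s,t),j(t)\},\\ x^1(t)+\dots+x^{j(t)}(t)&\ge x^{j(t)}(s)&&\text{if }j(t)>m(s,t).\end{aligned} \tag{11}$$

The reward is $\xi^1+\dots+\xi^{j(t)}$ at a leaf $t$, and $0$ at all other times.

Keeping the state unchanged always satisfies (11). For $s<u<t$, we have $m(s,t)=\max\{m(s,u),j(u),m(u,t)\}$. So the constraints for $(s,u)$ give $x^i(u)\ge x^i(s)$ for every $i>m(s,t)$. Combined with the constraints for $(u,t)$, these imply the constraints for $(s,t)$. The model is therefore Markov and satisfies Assumption 1. It is convex, and it is monotone because lowering $x(s)$ relaxes (11).

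Let $\mu(p)=x^1(p)+\dots+x^{j(p)}(p)$. Inspecting the root first gives $\mu(1)\ge1$. By (10), moving from $p$ to $p_i$ gives $\mu(p_i)\ge x^i(p)$. Choosing $i\le j(p)$ to maximize $x^i(p)$ yields $J_n\ge d^{1-n}$.

Suppose a calendar misses a node $q$. Let $1=q_1,\dots,q_l=q$ be the branch leading to it, and put $q_0=0$. Define

$$x(t)=e_{j(q_{i+1})}\ \text{ for }q_i\le t<q_{i+1}\ \ (0\le i<l),\qquad x(t)=0\ \text{ for }t>q. \tag{12}$$

By Assumption 1(i), it suffices to check feasibility after adding every node other than $q$ to the calendar. Between consecutive observed times $s<t$, the state can then change in only two ways.

- If $t=q_i$ with $i<l$, it changes from $e_{j(t)}$ to a unit vector of index at most $j(t)$. This satisfies (11).
- If $s<q<t$, it changes from $e_{j(q)}$ to $0$. This satisfies (11) because $m(s,t)\ge j(q)$.

By the first part of (10), leaves before $q$ pay $0$. So do leaves after $q$. A positive static value therefore requires all $L$ nodes.

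*Case 2: Passive monotone models.* Replace $\mathcal U(S)$ from Case 1 by

$$\mathcal U^\circ(S)=\{x|_S:x\in\mathcal U(S\cup\{1,\dots,L\})\}. \tag{13}$$

The new transitions are compositions of the old ones through the intervening nodes. The model therefore remains polyhedral, Markov and monotone, and it satisfies Assumption 1. It is passive, because a time that is not a node can be inserted into a path on $S\cup\{1,\dots,L\}$ by copying the preceding state. Since $\mathcal U^\circ(S)\subseteq\mathcal U(S)$, the dynamic guarantee still holds.

Suppose a calendar misses a leaf $q$. Modify (12) by keeping the state $e_{j(q)}$ on $[q,q+1)$. If $q<L$, the drop to $0$ at time $q+1$ is feasible by the second part of (10). If $q=L$, keep the state through $T$. All observed rewards are $0$, so every leaf is required.

*Case 3: General Markov models.* Starting from Case 1, and keeping the tree, reset $j(1)=0$ and $x_0=0$. Put $g(1,\xi)=\mathbf 1^\top\xi-1$, and add the following constraints between observed times:

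$$x(t)=x(s)\quad(0<s<t<1),\qquad \mathbf 1^\top x(s)+\mathbf 1^\top x(1)\ge2\quad(0<s<1).$$

The constraints between consecutive times still imply all the others. A history can be extended to time $1$ by the state $2\cdot\mathbf 1$, and to any other later time by keeping its last state. So the model is convex and Markov, and satisfies Assumption 1.

The dynamic DM first observes $\xi=x(1/2)$. If $\mathbf 1^\top\xi\le1/2$, inspecting at time $1$ pays at least $1/2$. Otherwise, the DM moves to the child of the root indexed by a largest coordinate of $\xi$, and continues as in Case 1. This uses at most $n$ inspections and gives $J_n\ge d^{1-n}/2$.

If a calendar misses time $1$, or contains no time in $(0,1)$, the zero path is feasible and pays at most $0$. If it misses a node $q\ne1$, use (12) with $x(0)=0$ and $x(t)=e_{j(q_2)}$ for $0<t<q_2$. The added constraints hold, and all rewards are $0$. Hence $L+1$ times are required.

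*Case 4: Passive models.* Starting from Case 1, again reset $j(1)=0$ and $x_0=0$. Put $g(1,\xi)=1-\mathbf 1^\top\xi$, add the constraints $x(t)=x(s)$ for $0<s<t\le1$, and then apply (13). As in Case 2, the model is convex, Markov and passive, and satisfies Assumption 1. The only change is that times in $(0,1)$ are inserted by copying $x(1)$.

The policy of Case 3 gives $J_n\ge d^{1-n}/2$. If a calendar misses time $1$, the zero path pays $0$. If it misses a leaf, use the path of Case 2, with $x(0)=0$ and $x(t)=e_{j(q_2)}$ for $0<t<q_2$. This path also pays $0$. Hence time $1$ and all the leaves are required. ∎

Theorems 1–3 establish Table 1. They also show which Markov classes retain the equality of Iancu et al.

**Corollary 2.** *Consider a convex Markov model satisfying Assumption 1. Then $J_n=V_n$ for every $n$ in each of the following cases:*

*(i) $d=1$, and the model is monotone or passive;*

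*(ii) $d=2$, and the model is both monotone and passive.*

*For every other combination of a dimension and a Markov class in Table 1, and every $n\ge2$, some model in the class has $V_n<J_n$.*

*Proof.* We always have $V_n\le J_n$ by (3), and $V_1=J_1$ by (2). For $n\ge2$, the budget in Table 1 is at most $n$ exactly in the listed cases. Apply Theorems 2 and 3. ∎

For example, suppose two asset values move with velocities in an ellipse, and the reward is linear with nonnegative, time-dependent advance rates. By Example 2 and Corollary 2, adaptive timing has no worst-case advantage.

Quasiconvexity cannot simply be dropped from these results. Let $T=3$, and let the state be a constant $\xi\in[0,1]$ on $(0,T]$. Put $g(t,\xi)=-|\xi-(t-1)|$ for $1\le t\le2$, and $g=-1$ otherwise. The uncertainty sets are compact convex lattices, and the model is Markov and passive. Inspecting at $1/2$ and then at $1+\xi$ gives $J_2=0$, whereas every finite calendar has negative value.

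## 4. Extensions

We now keep lattice uncertainty sets and relax the monotonicity of the reward. This covers situations in which stopping pays off when a measurement is either too high or too low.

### 4.1. Scalar Markov Models

**Proposition 1.** *Consider a convex Markov model with $d=1$ that satisfies Assumption 1. If every $\mathcal U(S)$ is a lattice, then $J_n=V_n$.*

*Proof.* Run the procedure of Theorem 2, always adding $u$ to the calendar. At each advance, select an inclusion-minimal subfamily of (9) with empty intersection, and restart whenever this is possible. Such a subfamily has at most two members.

By Step 4, at most $n$ advances leave one ticket or none, and these include all charged advances. It therefore suffices to show that a restart leaving two tickets is followed by another restart.

Suppose a restart at time $s$ leaves two tickets $a$ and $b$. By minimality, $P_s(a)$ and $P_s(b)$ are disjoint nonempty compact intervals. Name them so that $P_s(a)<\xi<P_s(b)$ for some $\xi\in X_s$. Let $u<T$ be the earlier of the two ticket times, and take $\eta\in F(s,u,\xi)$.

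Let $t$ be the time of $a$. Some state below $\xi$ has a successor $\zeta\in P_t(a)$. The graph of $F(s,t,\cdot)$ is a lattice, so $F(s,t,\xi)$ contains a point that is at least $\zeta$. Moreover, $F(s,t,\xi)$ is an interval disjoint from the interval $P_t(a)$. It therefore lies entirely above $P_t(a)$.

We claim that every point of $P_u(a)$ is less than $\eta$. If $t=u$, this has just been shown. If $t>u$, suppose that some $\eta'\ge\eta$ has a successor $\zeta'\in P_t(a)$. The lattice property then gives a point of $F(u,t,\eta)\subseteq F(s,t,\xi)$ that is at most $\zeta'$, a contradiction.

Symmetrically, every point of $P_u(b)$ exceeds $\eta$. The members of (9) other than $Q$ have intersection $P_u(a)\cap P_u(b)=\emptyset$, so the next advance is a restart. ∎

Proposition 1 applies to the envelopes $\ell(t-s)\le x(t)-x(s)\le u(t-s)$ of Iancu et al. when $\ell\le0$ is concave, $u\ge0$ is convex, and both vanish at $0$. For these envelopes, their equality holds for every quasiconvex reward.

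### 4.2. Two-Sided Rewards in Any Dimension

**Proposition 2.** *Suppose Assumption 1 holds, every $\mathcal U(S)$ is a compact lattice, and every sublevel set of each $g(t,\cdot)$ is a product of closed intervals. Then*

$$J_n=W_{n,2n-1}\le V_{2n-1}.$$

*For $n\ge2$, the budget $2n-1$ cannot be lowered, even when $d=1$.*

The condition on the reward holds whenever $g(t,\xi)=\max_i g_i(t,\xi^i)$ with each $g_i(t,\cdot)$ quasiconvex.

*Proof.* Consider families $(x_S)$ of histories, indexed by all time sets with at most $n$ interior times. Let $\Lambda$ consist of the families in which $x_{S'}$ extends $x_S$ whenever $S$ is an initial segment of $S'$. Then $\Lambda$ is a lattice, and it is compact by Tychonoff's theorem. By Assumption 1(ii), any nested family defined on a collection closed under initial segments extends to a member of $\Lambda$.

Fix $v<J_n$, and let $\Lambda_S\subseteq\Lambda$ be the closed subset on which $g[x_S]\le v$. A point common to all the $\Lambda_S$ would give $J_n\le v$ by backward induction in (2). By compactness, some finite subfamily has empty intersection. Take a minimal one.

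This subfamily has at most two members. Otherwise, for $i=1,2,3$, choose $\lambda_i$ in every member except the $i$-th. The componentwise median of $\lambda_1,\lambda_2,\lambda_3$ belongs to the lattice $\Lambda$, and each of its entries lies between the corresponding entries of any two of them. Every member of the subfamily contains at least two of the $\lambda_i$, and is defined within $\Lambda$ by interval constraints. So every member contains the median, a contradiction.

Let $C$ collect the interior times of the one or two time sets involved. If there are two, they have the same first positive time. Otherwise, nested histories chosen separately along their initial segments could be combined into a common point. Thus $|C|\le2n-1$.

If $J_n^C(x_0)<v$, then (2) provides nested histories along these initial segments, all with reward below $v$. They extend to a point of the empty intersection, which is impossible. Hence $W_{n,2n-1}\ge v$, and the first claim follows from (3).

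For sharpness, take two increasing sequences of interior times $a_1,\dots,a_n$ and $b_1,\dots,b_n$ that share only $a_1=b_1$. States lie in $[-1,1]$. Require $x(a_{i+1})\ge x(a_i)$ and $x(b_{i+1})\le x(b_i)$ whenever both times in the constraint are observed. The reward is $1+\xi$ at $a_n$, $1-\xi$ at $b_n$, and $0$ elsewhere. The hypotheses hold. Following the $a_i$ if $x(a_1)\ge0$, and the $b_i$ otherwise, gives $J_n\ge1$.

If a calendar misses $a_i$, let the state be $-1$ at $a_{i+1},\dots,a_n$ and $1$ at all other positive times. This path is feasible and pays $0$. A missing $b_i$ is handled symmetrically. Hence $V_{2n-2}=0$. ∎

The last example shows that Proposition 1 needs the Markov property. Case 3 of Theorem 3 shows that it needs the lattice property.
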